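# The iteration complexity of nonconvex low rank subspace clustering: sharp exponents and slow examples

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the alternating direction method of multipliers (ADMM) and the proximal gradient method that Jiang, Robinson, Vidal and You analyzed for a nonconvex formulation of low rank subspace clustering. Each method is started at the data matrix and uses a fixed parameter from the range covered by their analysis. The standard argument shows that $O(\varepsilon^{-2})$ iterations reduce the first-order residual to $\varepsilon$. We prove that for data of any fixed size $D\times N$, the worst case over all data matrices and error weights is in fact $\Theta(\varepsilon^{-4/3})$ iterations. This improvement has an exponential price. With $R=\min\{D,N\}$, we construct data on which both methods need at least a constant times $\min\{2^{cR}\varepsilon^{-4/3},\varepsilon^{-2}\}$ iterations, for some $c>0$. In particular, the order $\varepsilon^{-2}$ is attained, with fixed model parameters, by sparse matrices of bounded norm that have only $O(\log(1/\varepsilon))$ rows and columns. The lower bounds concern these two methods and are not claimed for arbitrary algorithms.

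**Keywords** ADMM · Proximal gradient · Iteration complexity · Subspace clustering

## 1 Introduction

Feature trajectories in a video, and images of faces under varying light, lie close to a union of low-dimensional subspaces. Given a matrix $X\in\mathbb R^{D\times N}$ whose columns are such points, possibly with noise and gross errors, subspace clustering asks which columns belong to the same subspace. Low rank subspace clustering (LRSC) first cleans the data by solving a nonconvex optimization problem. We study how many iterations the two standard solvers for this problem can require.

### 1.1 Prior work on low rank subspace clustering

A convex low rank model was developed by Liu et al. [16], and the nonconvex model considered here is due to Vidal and Favaro [18]. Jiang, Robinson, Vidal and You [13] proved that its spectral term has a Lipschitz continuous gradient. They deduced that the limit points of ADMM and of the proximal gradient method satisfy the first-order conditions. They gave no iteration bound, and the average iteration counts in their experiments range from 1 to 212.

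Global minimization of the related $\ell_1$ low rank approximation problem is NP-hard [7], but this says nothing about the cost of reaching a first-order point.

### 1.2 The iteration complexity of ADMM and the proximal gradient method

Nonconvex convergence proofs for these methods rest on the sufficient decrease of a merit function [1,10,17]. Summing the decreases gives bounds of order $\varepsilon^{-2}$; see [12] for ADMM. For general smooth functions the exponent 2 cannot be lowered for steepest descent, even in one variable [4], or for any black-box method in high dimension [3]. Black-box complexity in fixed dimension is studied in [20]. These lower bounds are free to design the objective function. In LRSC its form is prescribed, and only the data and two weights can be chosen.

Better rates are known for one fixed function. The bound $O(\varepsilon^{-2})$ then becomes $o(\varepsilon^{-2})$ [8]. For semialgebraic functions, bounded gradient trajectories have bounded length [5,15], and Josz [14] obtained a rate $o(1/k)$ for the gradient method when the trajectories are bounded and the steps are small. The constants in these results depend on the function or on the region containing the iterates, so they do not give a bound that is uniform over all data.

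### 1.3 Notation

We put $R:=\min\{D,N\}$ and write $[S]_{ij}$ for an entry of a matrix $S$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$, while $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise norms. Inner products and distances are those of the Frobenius norm. The all-ones matrix of order $m$ is $J_m$.

The letters $c$ and $K$ denote positive constants that may change from line to line. These constants, and those implied by $O(\cdot)$ and $\asymp$, depend only on the algorithm and its parameter.

### 1.4 Review of LRSC and contributions of this paper

For $\tau,\gamma>0$, LRSC minimizes $\|C\|_*+\frac\tau2\|A-AC\|_F^2+\gamma\|E\|_1$ subject to $X=A+E$ and $C=C^T$. Replacing $(X,\gamma)$ by $(\sqrt\tau X,\gamma/\sqrt\tau)$ reduces the problem to $\tau=1$, and replaces the step size $\alpha$ and penalty parameter $\rho$ by $\alpha\tau$ and $\rho/\tau$. We use this normalization throughout. Eliminating $C$ as in [18] gives

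$$\min_{A,E}\ \Phi(A)+p(E)\quad\text{s.t.}\quad X=A+E,\tag{1}$$

where $p=\gamma\|\cdot\|_1$ and

$$\Phi(A):=\sum_{i=1}^R\phi(\sigma_i(A)),\qquad \phi(\sigma):=\begin{cases}\sigma^2/2&\text{if }|\sigma|\le1,\\ 1-\sigma^{-2}/2&\text{if }|\sigma|>1.\end{cases}$$

Thus $\phi'(\sigma)=\min\{\sigma,\sigma^{-3}\}$ for $\sigma>0$. By [13, Lemma 1 and Theorem 1], $\nabla\Phi(A)$ is obtained by applying $\phi'$ to the singular values in a singular value decomposition (SVD) of $A$, and $\nabla\Phi$ is Lipschitz continuous with constant 3.

We use the initialization from the experiments in [13], namely $A_0=X$, $E_0=0$ and $Y_0=\nabla\Phi(X)$. The multiplier then satisfies $Y_k=\nabla\Phi(A_k)$ for every $k$ (see [13, (26)]), and both algorithms take the form

$$E_k=\operatorname{prox}_{hp}(X-A_{k-1}+hY_{k-1}),\qquad X-A_k-E_k=\theta h\,(Y_k-Y_{k-1}).\tag{2}$$

The proximal gradient method has $\theta=0$ and $h=\alpha\in(0,2/3)$. ADMM has $\theta=1$ and $h=1/\rho$ with $\rho>6$. In each case (2) determines the iterates uniquely. We fix one of the algorithms and an admissible $h$.

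We measure progress by the residual

$$r_k:=\|X-A_k-E_k\|_F+\operatorname{dist}(Y_k,\partial p(E_k)),$$

which agrees with the stopping test [13, (32)] up to a factor of at most $2DN$. The worst-case iteration count is

$$T(D,N,\varepsilon):=\sup_{X\in\mathbb R^{D\times N},\ \gamma>0}\ \min\{k\ge1: r_k\le\varepsilon\}.$$

For this initialization and $0<\varepsilon\le1/2$, we establish the following.

- We prove that $T(D,N,\varepsilon)\le 2^{(2DN)^K}\varepsilon^{-4/3}$, with no assumption on the size of the entries of $X$. The exponent $4/3$ is sharp for every $D$ and $N$.
- We prove that $T(D,N,\varepsilon)\ge c\min\{2^{cR}\varepsilon^{-4/3},\varepsilon^{-2}\}$. The coefficient of $\varepsilon^{-4/3}$ must therefore be exponential in $R$.
- For $R\ge K\log(1/\varepsilon)$, we show that the standard bound $KR\varepsilon^{-2}$ is sharp up to a factor $O(\log(R/\varepsilon))$.

Two earlier ideas enter the proofs. The upper bound uses a form of Yomdin's quantitative Sard theorem [19]. The lower bound uses repeated angle doubling, which is the mechanism of Nesterov's Chebyshev–Rosenbrock function [9]; Jarre [11] showed that descent on that function takes exponentially many steps. The new ingredients are a second merit function, which confines the LRSC iterates independently of the data, and an exact realization of the doubling mechanism by a data matrix at every large scale.

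### 1.5 Paper outline

Section 2 collects properties of $\Phi$ and of the iterates. The upper bound is proved in Sect. 3 and the lower bounds in Sect. 4. Section 5 contains concluding remarks.

## 2 Properties of the spectral function and of the iterates

Our first result says that $\Phi$ is nearly an integer wherever its gradient is small. It is the source of the exponent $4/3$.

**Lemma 1** *Every $A\in\mathbb R^{D\times N}$ satisfies $\operatorname{dist}(\Phi(A),\mathbb Z)\le\frac R2\|\nabla\Phi(A)\|_F^{2/3}$.*

*Proof* If $0\le\sigma\le1$, then $\phi(\sigma)=\frac12\phi'(\sigma)^2\le\frac12\phi'(\sigma)^{2/3}$. If $\sigma>1$, then $1-\phi(\sigma)=\frac12\phi'(\sigma)^{2/3}$. Summing over the singular values gives the claim. □

We next record the usual descent estimates [10,13]. We state them for a general $p$ because Sect. 4 applies them to an auxiliary problem. Define

$$f(B):=\Phi(B)+p(X-B),\qquad \chi(B):=\operatorname{dist}(\nabla\Phi(B),\partial p(X-B)),$$

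$$B_k:=X-E_k,\qquad d_k:=\max\{\|A_k-A_{k-1}\|_F,\|E_k-E_{k-1}\|_F\},$$

$$\Psi_k:=\Phi(A_k)+p(E_k)+\langle Y_k,B_k-A_k\rangle+\tfrac1{2h}\|B_k-A_k\|_F^2 .$$

**Lemma 2** *There are constants $0<a\le1\le b$ such that, for every closed convex $p$ with $p(0)=0$, the iterates (2) satisfy $\Psi_0=\Phi(X)$ and the following properties for all $k\ge1$.*

- **P1** $\ \Psi_{k-1}-\Psi_k\ge a\,d_k^2$.
- **P2** $\ \|B_k-A_k\|_F\le d_k/2$ and $\chi(B_k)\le3r_k\le b\,d_k$.
- **P3** $\ 0\le\Psi_j-f(B_j)\le b\,d_k^2$ for $j\in\{k-1,k\}$.

*Proof* The first equation in (2) is equivalent to

$$G_k:=(X-A_{k-1}-E_k)/h+Y_{k-1}\in\partial p(E_k).\tag{3}$$

The second gives $\|B_k-A_k\|_F\le3\theta hd_k\le d_k/2$. Hence $\|G_k-Y_k\|_F\le(\frac3{2h}+3)d_k$. The Lipschitz continuity of $\nabla\Phi$ gives $\chi(B_k)\le3r_k$, and P2 follows.

If $\theta=0$, then $B_k=A_k$ and $\Psi_k=f(A_k)$. In this case P3 is trivial, and (3) together with the descent lemma shows that $\Psi$ decreases by at least $(1/h-3/2)d_k^2$.

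If $\theta=1$, then $\Psi_k$ is the augmented Lagrangian. The subproblems for $E$ and $A$ are strongly convex with parameters $\rho$ and $\rho-3$, and the multiplier update adds $\|Y_k-Y_{k-1}\|_F^2/\rho$. Therefore

$$\Psi_{k-1}-\Psi_k\ge\tfrac\rho2\|E_k-E_{k-1}\|_F^2+\left(\tfrac{\rho-3}2-\tfrac9\rho\right)\|A_k-A_{k-1}\|_F^2,$$

which proves P1 because $\rho>6$. By the descent lemma, $\Psi_j-f(B_j)$ lies between $\frac{\rho-3}2\|B_j-A_j\|_F^2$ and $\frac{\rho+3}2\|B_j-A_j\|_F^2$. Since $\|B_{k-1}-A_{k-1}\|_F\le d_k/2+2d_k$, this proves P3. □

For problem (1) with $p=\gamma\|\cdot\|_1$ we have $0\le\Psi_k\le R$. Properties P1 and P2 thus give the standard bounds

$$\sum_{k\ge1}d_k^2\le R/a,\qquad T(D,N,\varepsilon)\le KR\varepsilon^{-2}\quad(0<\varepsilon\le1/2).\tag{4}$$

## 3 An upper bound on the number of iterations

In this section $p=\gamma\|\cdot\|_1$. We put $\bar\gamma:=\gamma\sqrt{DN}$, which bounds the norm of every subgradient of $p$.

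Monotonicity of $\Psi_k$ only gives $\|E_k\|_1\le R/\gamma$. The next lemma replaces $1/\gamma$ by $\gamma^{-1/3}$. It does so by discounting any decrease of $\Phi$ that takes place far from the integers.

**Lemma 3** *For every $u\ge2\bar\gamma/a$,*

$$\sup_k\gamma\|E_k\|_1\le KR^2u^{2/3}\qquad\text{and}\qquad \#\{k:d_k\ge u\}\le KR^2u^{-4/3}.$$

*Proof* Let $\Theta_k:=\Psi_k-\gamma\|E_k\|_1\in[0,R]$, and let $t$ lie between $\Theta_{k-1}$ and $\Theta_k$. By P3 and the intermediate value theorem, $|t-\Phi(B)|\le bd_k^2$ for some $B$ on the segment from $B_{k-1}$ to $B_k$. By P2, $\|\nabla\Phi(B)\|_F\le(b+3)d_k+\bar\gamma$. Lemma 1 and the inequality $\min\{1,bd_k^2\}\le(bd_k^2)^{1/3}$ now give a constant $K_0$ with

$$\operatorname{dist}(t,\mathbb Z)\le K_0R\max\{d_k,\bar\gamma\}^{2/3}.\tag{5}$$

Define

$$w(t):=\min\left\{1,\ u\left(\frac{K_0R}{\operatorname{dist}(t,\mathbb Z)}\right)^{3/2}\right\},\qquad V_k:=\int_0^{\Theta_k}w(t)\,dt+\gamma\|E_k\|_1,$$

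with $w=1$ at the integers. Since $\int_0^\infty\min\{1,(x_0/x)^{3/2}\}\,dx=3x_0$, we have $V_0\le6K_0R^2u^{2/3}$.

Let $\bar w$ be the mean of $w$ between $\Theta_{k-1}$ and $\Theta_k$, or $w(\Theta_k)$ if they coincide. By (5) and $u\ge\bar\gamma$, we have $\min\{1,u/d_k\}\le\bar w\le1$. It follows from P1 that

$$\begin{aligned}V_k-V_{k-1}&=\bar w(\Psi_k-\Psi_{k-1})+(1-\bar w)\gamma(\|E_k\|_1-\|E_{k-1}\|_1)\\&\le-\bar w\,a\,d_k^2+(1-\bar w)\bar\gamma d_k.\end{aligned}$$

If $d_k\le u$, then $\bar w=1$ and the right side is $-ad_k^2$. If $d_k>u$, it is at most $-aud_k+\bar\gamma d_k\le-\frac a2ud_k$. Thus the nonnegative sequence $V_k$ is nonincreasing, and it drops by at least $au^2/2$ whenever $d_k\ge u$. Both claims follow from the bound on $V_0$. □

We also need to know that $f$ takes few values at nearly stationary points in a bounded set. This is a nonsmooth version of the quantitative Sard theorem [19], and we prove it by the curve selection argument of [5,15].

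**Lemma 4** *There is a number $S\le2^{(2DN)^K}$ such that, for all $X$ and all $\gamma,\varrho,v>0$, the set*

$$\{f(B):\ \|X-B\|_1\le\varrho,\ \chi(B)\le v\}$$

*is covered by $S$ closed intervals of length $2DN\varrho v$.*

*Proof* The set $\Omega$ of such matrices $B$ is compact and semialgebraic. For $t\in f(\Omega)$, let $B(t)$ be the lexicographically least point of $\Omega$ with $f(B(t))=t$. Call $t\in f(\Omega)$ *regular* if it has a neighborhood in $\mathbb R$, contained in $f(\Omega)$, on which every entry of $X-B(\cdot)$ is continuous, has constant sign in $\{-1,0,1\}$, and is constant or strictly monotone. A semialgebraic function of one variable is piecewise $C^1$ and piecewise constant or strictly monotone [6, Chaps. 3 and 7]. Hence only finitely many $t\in f(\Omega)$ are irregular.

To count them, express $f$ and $\chi$ by quantifying over the factors of an SVD and over a subgradient. The irregular values are then defined by a formula with one free variable, a bounded number of quantifier blocks, and $(2DN)^{O(1)}$ variables and polynomials of bounded degree. The data enter only as real coefficients. By effective quantifier elimination [2, Theorem 14.16], such a formula is equivalent to a quantifier-free one in which the number and the degrees of the polynomials are at most $2^{(2DN)^{O(1)}}$. A finite set described in this way consists of roots of the nonzero polynomials. There are thus at most $2^{(2DN)^{O(1)}}$ irregular values.

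The rest of $f(\Omega)$ consists of open intervals between consecutive irregular values. On such an interval the signs of $X-B(t)$ are constant and each entry is monotone. Differentiating $f(B(t))=t$ gives, apart from finitely many $t$,

$$1=\langle\nabla\Phi(B(t))-G,B'(t)\rangle\quad\text{for every }G\in\partial p(X-B(t)).$$

Hence $1\le v\|B'(t)\|_1$. Each entry varies by at most $2\varrho$, so integration bounds the length of the interval by $2DN\varrho v$. □

These two lemmas combine to give the upper bound.

**Theorem 1** *For all $X\in\mathbb R^{D\times N}$, $\gamma>0$ and $0<\varepsilon\le1/2$, the number of indices $k\ge1$ with $r_k>\varepsilon$ is at most*

$$2^{(2DN)^K}\,\varepsilon^{-1}\max\{\gamma,\varepsilon\}^{-1/3}.$$

*Proof* If $\gamma\ge1$, then $\|\nabla\Phi(X)\|_{\max}\le\gamma$, the iterates never move, and $r_k=0$. Assume $\gamma<1$. By P2 it suffices to count the indices with $d_k\ge\varepsilon/b$.

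If $\varepsilon/b\ge2\bar\gamma/a$, then $\gamma\le\varepsilon$, and Lemma 3 with $u=\varepsilon/b$ bounds the count by $KR^2\varepsilon^{-4/3}$.

Otherwise we take $u=2\bar\gamma/a\ge\max\{\gamma,\varepsilon/b\}$ in Lemma 3 and obtain

$$\|E_k\|_1\le\varrho:=KR^2\sqrt{DN}\max\{\gamma,\varepsilon\}^{-1/3}\quad\text{for all }k.$$

Fix $v>0$ and consider the indices with $v\le d_k<2v$. By P2, P3 and Lemma 4, their values $\Psi_k$ lie in $S$ intervals of length $4bDN\varrho v+4bv^2$. By P1, any two of these values differ by at least $av^2$. There are therefore at most $KS(1+DN\varrho/v)$ such indices.

By (4), $d_k\le\sqrt{R/a}$. Summing over $v=2^j\varepsilon/b$, $j\ge0$, bounds the count by $KS(\log(R/\varepsilon)+DN\varrho/\varepsilon)$, which has the stated form. □

## 4 Lower bounds on the number of iterations

Iteration (2) with $p=\gamma\|\cdot\|_1$ acts separately on the blocks of a block diagonal matrix. In particular, adding zero rows and columns to $X$ does not change $r_k$.

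### 4.1 A matrix with one nonzero entry

A single entry already shows that the exponent $4/3$ is sharp.

**Lemma 5** *For all $D$, $N$ and $0<\varepsilon\le1/2$, we have $T(D,N,\varepsilon)\ge c\,\varepsilon^{-4/3}$.*

*Proof* Take $D=N=1$, $\gamma=\varepsilon$ and $X=(8\varepsilon)^{-1/3}$. Since $T\ge1$, we may assume that $X\ge4a^{-1/2}$. The inequality $f(B_k)\le\phi(X)$ implies $B_k\le X$. If also $B_k\ge X/2$, then $3r_k\ge\chi(B_k)\ge X^{-3}-\gamma=7\varepsilon$.

Suppose that $B_{k-1}\ge X/2$ and $k\le aX^4/32$. Then $a\sum_{j<k}d_j^2\le\phi(X)-\phi(X/2)\le2X^{-2}$, and $d_k\le a^{-1/2}$ by (4). The Cauchy–Schwarz inequality gives

$$X-B_k\le\sqrt{2k/(aX^2)}+a^{-1/2}\le X/2.$$

By induction, $r_k>\varepsilon$ for all $k\le aX^4/32$. □

### 4.2 Simulating a matrix completion problem

To obtain the exponential factor, we first show that LRSC can simulate a problem in which some entries are fixed and the others may be changed at no cost, apart from a small linear term.

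Let $M$ be a square matrix and $F$ a set of its positions, with at most 18 in each row and column. Let $\Pi$ be the projection that sets the entries outside $F$ to zero. Let $L$ be a signed partial permutation matrix supported in $F$. Fix $0<g\le1/16$ and $\delta=2^{-t}$ with an integer $t\ge3$. The *completion problem* is problem (1) with data $M$ and

$$p(E)=\begin{cases}\delta g\langle L,E\rangle&\text{if }\Pi E=E,\\+\infty&\text{otherwise.}\end{cases}\tag{6}$$

In this subsection its iterates carry a prime. They satisfy

$$E_k'=\Pi(M-A_{k-1}'+hY_{k-1}')-h\delta gL.\tag{7}$$

We now build an LRSC instance. By König's edge coloring theorem, the positions of $F$ outside the support of $L$ can be partitioned into the supports of partial permutation matrices $P_1,\dots,P_{18}$. Put $P_{19}:=L$.

Let $\ell:=\delta^{-2}$, $m:=32\ell$ and $\gamma:=g/m$. Choose $q_1,\dots,q_{18}\in\{\pm1\}^{32}$ orthogonal to each other and to the all-ones vector, for example columns of a Sylvester–Hadamard matrix. The matrix $H:=(J_4-2I)^{\otimes t}$ has entries $\pm1$, and $\delta H$ is symmetric, is orthogonal, and fixes the all-ones vector. Hence

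$$O_0:=\frac{J_m}m,\qquad O_i:=\frac{q_iq_i^T}{32}\otimes\frac{J_\ell}\ell\quad(1\le i\le18),\qquad O_{19}:=\frac{J_{32}}{32}\otimes\Big(\delta H-\frac{J_\ell}\ell\Big)$$

are symmetric partial isometries with mutually orthogonal ranges. For any matrices $N_i$ of equal size it follows that

$$\nabla\Phi\Big(\sum_iN_i\otimes O_i\Big)=\sum_i\nabla\Phi(N_i)\otimes O_i.\tag{8}$$

Put $g_i:=g$ for $1\le i\le18$ and $g_{19}:=\delta g$. The entries of $O_{19}$ are $(\pm\delta^{-1}-1)/m$. Thus, for $1\le i\le19$, every entry of $O_i$ has modulus at least $g/(2g_im)$, and

$$\gamma\operatorname{sgn}(O_i)=g_iO_i\quad(1\le i\le18),\qquad\gamma\operatorname{sgn}(O_{19})=g_{19}O_{19}+\delta gO_0.\tag{9}$$

With $w_i:=(2g_i)^{-1/3}\ge2$, the data matrix is

$$X:=M\otimes O_0+\sum_{i=1}^{19}w_iP_i\otimes O_i.\tag{10}$$

The algorithm will move the last 19 terms into $E$. Their signs then make the $\ell_1$ norm linear on the blocks indexed by $F$. The next lemma shows that this happens quickly enough.

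**Lemma 6** *Fix $1\le i\le19$, put $w_{i,0}=w_i$ and $u_{i,0}=0$, and define*

$$\begin{aligned}u_{i,k}&=w_i-w_{i,k-1}+h(\phi'(w_{i,k-1})-g_i),\\ w_i-w_{i,k}-u_{i,k}&=\theta h(\phi'(w_{i,k})-\phi'(w_{i,k-1})).\end{aligned}$$

*Then $g_i\le w_{i,k}\le w_i$ and $u_{i,k}\ge\min\{khg_i,w_i/2\}$ for all $k$.*

*Proof* Eliminating $u_{i,k}$ gives

$$w_{i,k}+\theta h\phi'(w_{i,k})=w_{i,k-1}-(1-\theta)h\phi'(w_{i,k-1})+hg_i.$$

Each side is strictly increasing in its argument, because the slopes of $\phi'$ lie in $[-3,1]$. The point $g_i$ is fixed, and $\phi'\ge g_i$ on $[g_i,w_i]$. Hence $w_{i,k}$ is nonincreasing and stays in this interval.

On $[2g_i,w_i]$ we have $\phi'\ge2g_i$. If $w_{i,k-1}\ge2g_i$, each of the first $k-1$ steps therefore has length at least $hg_i$, and $u_{i,k}\ge khg_i$. Otherwise $u_{i,k}\ge w_i-2g_i\ge w_i/2$. □

We can now show that the simulation is exact.

**Lemma 7** *Suppose that $\|Y_k'\|_{\max}\le g/3$ and $\|E_k'\|_{\max}<\frac14(2g)^{-1/3}$ for all $k$. Then the LRSC iterates for the data (10) and the weight $\gamma=g/m$ satisfy $r_k\ge r_k'$ for all $k\ge1$.*

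*Proof* We claim that the iterates are

$$A_k=A_k'\otimes O_0+\sum_{i\ge1}w_{i,k}P_i\otimes O_i,\qquad E_k=E_k'\otimes O_0+\sum_{i\ge1}u_{i,k}P_i\otimes O_i.$$

These matrices have the correct initial values. They satisfy the second equation in (2) by (8) and the identity $\nabla\Phi(wP_i)=\phi'(w)P_i$. It remains to verify (3).

Let $U_k:=\Pi Y_k'-\delta gL$, so that $\|U_k\|_{\max}<g/2$. Equations (2) and (7) give $\Pi(A_{k-1}'-A_k')=hU_{k-1+\theta}$. Thus $E_k'/h$ is a sum of $k$ of the matrices $U_j$, and Lemma 6 yields, for $k\ge1$ and every $i\ge1$,

$$\|E_k'\|_{\max}<\min\{khg/2,\tfrac14(2g)^{-1/3}\}\le\frac g{2g_i}u_{i,k}.$$

Consequently, at a position in the support of $P_i$, the $m\times m$ block of $E_k$ has no zero entry, and its signs are those of the same block of $P_i\otimes O_i$. The blocks outside $F$ vanish.

The matrix in (3) is

$$G_k=G_k'\otimes O_0+\sum_{i\ge1}g_iP_i\otimes O_i,\qquad\text{with}\quad\Pi G_k'=\delta gL.$$

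By (9), $G_k=\gamma\operatorname{sgn}(E_k)$ on the blocks indexed by $F$. Outside $F$, the second equation in (2) shows that $G_k'$ agrees with $Y_{k-1}'+\theta(Y_{k-1}'-Y_{k-2}')$, where $Y_{-1}':=Y_0'$. These entries have modulus at most $g$, so the corresponding entries of $G_k$ have modulus at most $g/m=\gamma$. This proves (3) and the claim.

On the blocks indexed by $F$, every subgradient of $\gamma\|\cdot\|_1$ at $E_k$ equals $G_k$. Restrict to these blocks and take the component along $O_0$, which has unit Frobenius norm. This shows that the second term of $r_k$ is at least $\|U_k\|_F$, which is the second term of $r_k'$. Taking the component along $O_0$ also gives $\|X-A_k-E_k\|_F\ge\|M-A_k'-E_k'\|_F$. □

### 4.3 A completion problem with an exponentially long valley

Fix an integer $n\ge1$ and a scale $\beta\ge10$, and put $g:=40\beta^{-3}$ and $\kappa:=300$. We first construct a partially specified complex matrix $Q$ for which $Q^*Q=\kappa^2I$ forces $|z_j|=1$ and $z_{j+1}=\bar z_j^2$.

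Let $Z$ have rows and columns indexed by $0,\dots,3n+1$. Its principal submatrices on $\{3j,\dots,3j+3\}$, for $0\le j<n$, and on $\{3n,3n+1\}$ are

$$\begin{pmatrix}z_j&1&1&v_j\\1&x_j&1&0\\0&1&y_j&1\\1&0&0&z_{j+1}\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}z_n&1\\1&x_n\end{pmatrix}.$$

All other entries are zero. We obtain $Q$ by appending the following rows to $Z$:

- for each pair of column indices $i<l\le i+6$, a row with $s_{il}$ in column $i$, a one in column $l$, and zeros elsewhere;
- the rows of $\operatorname{diag}(t_0,\dots,t_{3n+1})$;
- the rows of $\sqrt{\kappa^2-169}\,I$.

Put $\Delta:=Q^*Q-\kappa^2I$. This matrix vanishes outside the band $|i-l|\le6$, and $[\Delta]_{il}=[Z^*Z]_{il}+\bar s_{il}$ for $i<l\le i+6$.

The initial matrix $Q_0$ has $z_j=y_j=1$ and $x_j=v_j=-1$, with $s_{il}$ and $t_i>0$ chosen so that $\Delta=0$. This is possible because a column of $Z$ has at most five nonzero entries, so that

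$$|s_{il}|\le5,\qquad t_i^2\ge169-(5+6\cdot25+6)=8.\tag{11}$$

We call the following positions of $\Delta$, and their transposes, *active*. At stage $j<n$ they are $(3j,3j+1)$, $(3j+1,3j+2)$, $(3j+2,3j+3)$ and $(3j,3j+3)$. At stage $n$ they are $(3n,3n+1)$ and $(3n+1,3n+1)$.

The entries $s_{il}$ at active positions and the entry $t_{3n+1}$ keep their initial values. All the other entries $s_{il},t_i,x_j,y_j,v_j,z_j$ are *free* complex variables, and any choice of them is a *completion*. In the order listed, the active entries of $\Delta$ are

$$\bar z_j+x_j,\quad\bar x_j+y_j,\quad\bar y_j+v_j,\quad\bar z_jv_j+z_{j+1}\quad(j<n),\qquad\bar z_n+x_n,\quad|x_n|^2-1.\tag{12}$$

Let $e_j$ be the sum of the moduli of these entries at stage $j$.

**Lemma 8** *If $\|\Delta\|_F$ is below a sufficiently small constant, then all free entries have modulus at most 14, those in $Z$ have modulus $1+O(\|\Delta\|_F)$, and $|t_i|\ge1$. Moreover,*

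$$v_j=-\bar z_j+O(e_j),\qquad z_{j+1}=\bar z_j^2+O(e_j)\qquad(0\le j<n).\tag{13}$$

*Proof* The diagonal of $\Delta$ gives the bound 14, and then (12) gives (13). For some constant $K$, and with $\eta:=K\|\Delta\|_F$, we obtain $\big||z_n|-1\big|\le\eta$ and $\big||z_j|^2-|z_{j+1}|\big|\le\eta$.

If $\big||z_{j+1}|-1\big|\le2\eta$ and $\eta\le1/4$, then $|z_j|\ge1/2$, and so $\big||z_j|-1\big|\le3\eta/(1+|z_j|)\le2\eta$. Backward induction gives this bound for every $j$, and (12) extends it to the other free entries of $Z$. The estimates (11) therefore hold for $|s_{il}|$ and $|t_i|^2$ up to an error $O(\|\Delta\|_F)$. □

We now place $Q$ inside a real symmetric matrix. Put $\beta_\pm:=(\beta\pm\beta^{-3})/2$ and $\zeta:=\beta_-/\kappa$, and define

$$\mathcal M(Q):=\iota\begin{pmatrix}\beta_+I&\zeta Q\\\zeta Q^*&\beta_+I\end{pmatrix},\qquad\iota(W):=\begin{pmatrix}\operatorname{Re}W&-\operatorname{Im}W\\\operatorname{Im}W&\operatorname{Re}W\end{pmatrix}.$$

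When $\Delta=0$, the singular values of $Q$ produce the eigenvalues $\beta$ and $\beta^{-3}$. The identity $\phi'(\beta)=\phi'(\beta^{-3})$ will make every such completion stationary for $\Phi$.

Let $M:=\mathcal M(Q_0)$, and let $F$ be the set of positions occupied by real and imaginary parts of free entries. A row or column of $Q$ has at most nine free entries, so $F$ has at most 18 positions in each row and column. Let $L:=\zeta^{-1}\partial\mathcal M/\partial(\operatorname{Im}z_0)$, which is a signed partial permutation matrix with four nonzero entries.

Let $\mathcal H$ be the image under $\iota$ of the Hermitian matrices. It contains $M$ and $L$ and is invariant under $\Pi$. It is also invariant under $\nabla\Phi$ and the inverse of $A\mapsto A+\theta h\nabla\Phi(A)$, since these maps send a symmetric matrix to a real polynomial in that matrix. Hence the iterates of the completion problem stay in $\mathcal H$, and $M-E_k'=\mathcal M(Q_k)$ for some completion $Q_k$. We also note that

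$$\|\mathcal M(Q)-\mathcal M(\tilde Q)\|_F=2\zeta\|Q-\tilde Q\|_F.\tag{14}$$

The next lemma describes the valley around the set $\Delta=0$ and bounds the slope along it from below.

**Lemma 9** *There are constants $c_0,c_1>0$ such that, for every completion with $\beta\|\Delta\|_F\le c_0$, the matrix $B=\mathcal M(Q)$ has the following properties.*

1. *$\Phi(B)-\Phi(M)\asymp\beta^2\|\Delta\|_F^2$ and $\|\nabla\Phi(B)\|_2\le g/5+K\beta\|\Delta\|_F$.*
2. *$\|\Pi\nabla\Phi(B)\|_F\asymp\beta\|\Delta\|_F$.*
3. *If $\delta\le c_0$ and $\operatorname{Re}z_0\ge1/2$, then $\|\Pi\nabla\Phi(B)-\delta gL\|_F\ge2c_1\delta g\,2^{-n}$.*

*Proof* **The spectrum.** Each eigenvalue $s$ of $\Delta$ gives two double eigenvalues $\beta+o$ and $\beta^{-3}-o$ of $B$, where

$$o=o(s):=\zeta\big(\sqrt{\kappa^2+s}-\kappa\big).$$

The remaining eigenvalues equal $\beta_+$. For $|s|\le1/\beta$ we have $|o|\le\beta|s|/2\le1/2$. Since $\phi'(\beta/2)=g/5$, the bound on $\|\nabla\Phi(B)\|_2$ follows.

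Let $\psi(s):=\phi(\beta+o)+\phi(\beta^{-3}-o)$. In the same range,

$$\psi'(s)=\frac{\zeta\big((\beta+o)^{-3}-\beta^{-3}+o\big)}{2\sqrt{\kappa^2+s}}=\mu s(1+O(s)),\qquad\mu:=\frac{\zeta^2(1-3\beta^{-4})}{4\kappa^2}\asymp\beta^2.$$

As $\Phi(B)$ equals $2\operatorname{tr}\psi(\Delta)$ plus a constant, part 1 follows. The Hermitian matrix $\Lambda:=\psi'(\Delta)/\mu$ satisfies

$$\|\Lambda-\Delta\|_*\le K\|\Delta\|_F^2.\tag{15}$$

The differential of $\Phi(\mathcal M(Q))$ is $4\mu\operatorname{Re}\langle Q\Lambda,dQ\rangle$. For $\nu\ge0$, let $\Gamma_\nu$ be the restriction of $Q\Lambda$ to the free positions, with $\mathrm i\nu$ subtracted at the position of $z_0$. Since $\Pi\nabla\Phi(B)$ and $L$ lie in $\Pi\mathcal H$, equation (14) gives

$$\|\Pi\nabla\Phi(B)-(\mu\nu/\zeta)L\|_F=(2\mu/\zeta)\|\Gamma_\nu\|_F.\tag{16}$$

**A recursion for $\Lambda$.** At a free $t_i$ the entry of $\Gamma_\nu$ is $t_i[\Lambda]_{ii}$, and at a free $s_{il}$ it is $s_{il}[\Lambda]_{ii}+[\Lambda]_{li}$. By Lemma 8, every inactive entry $[\Lambda]_{il}$ with $i\le l\le i+6$ is therefore bounded by a constant times the norm of column $i$ of $\Gamma_\nu$.

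Let $\eta_j$ be the sum of the norms of the columns $i$ of $\Gamma_\nu$ with $|i-3j|\le3$, so that $\sum_j\eta_j^2\le K\|\Gamma_\nu\|_F^2$. Put $\lambda_0:=-\mathrm i\nu$ and $\lambda_j:=[\Lambda]_{3j-3,3j}$ for $1\le j\le n$. For $j<n$, the entries of $\Gamma_\nu$ at $z_j,x_j,y_j,v_j$ give

$$\begin{aligned}\lambda_j+\overline{[\Lambda]}_{3j,3j+1}+v_j\bar\lambda_{j+1}&=O(\eta_j),&[\Lambda]_{3j,3j+1}+\overline{[\Lambda]}_{3j+1,3j+2}&=O(\eta_j),\\ [\Lambda]_{3j+1,3j+2}+\overline{[\Lambda]}_{3j+2,3j+3}&=O(\eta_j),&z_j\lambda_{j+1}+[\Lambda]_{3j+2,3j+3}&=O(\eta_j).\end{aligned}\tag{17}$$

The entries at $z_n$ and $x_n$ give

$$\lambda_n+\overline{[\Lambda]}_{3n,3n+1}=O(\eta_n),\qquad[\Lambda]_{3n,3n+1}+x_n[\Lambda]_{3n+1,3n+1}=O(\eta_n).\tag{18}$$

Elimination in (17) yields $\lambda_j=(\bar z_j-v_j)\bar\lambda_{j+1}+O(\eta_j)$. Put $\omega_j:=\bar z_j\lambda_j$ and $\varpi:=-[\Lambda]_{3n+1,3n+1}$, and note that $\varpi$ is real. Using (12), (13) and (18), we obtain numbers $\xi_j=O(e_j)$ with

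$$\omega_j=2(1+\xi_j)\bar\omega_{j+1}+O(\eta_j)\quad(j<n),\qquad\omega_n=(1+\xi_n)\varpi+O(\eta_n).\tag{19}$$

For small $c_0$ this implies $|\omega_{j+1}|\le\frac23|\omega_j|+K\eta_j$, while $|\omega_0|\le2\nu$. Summing this geometric recursion and returning to (17) and (18) gives

$$\big\|(\text{active entries of }\Lambda)\big\|_{\ell_q}\le K\big(\nu+\|(\eta_j)_j\|_{\ell_q}\big),\qquad q\in\{1,2\}.\tag{20}$$

**Part 2.** By (20) with $q=2$ and the bound on the inactive entries, the restriction of $\Lambda$ to the band has norm at most $K(\nu+\|\Gamma_\nu\|_F)$. Since $\Delta$ is supported in the band, (15) gives, for small $c_0$,

$$\|\Delta\|_F\le K(\nu+\|\Gamma_\nu\|_F).\tag{21}$$

Conversely, $\|\Gamma_0\|_F\le\|Q\|_2\|\Lambda\|_F\le K\|\Delta\|_F$. Part 2 follows from (16) with $\nu=0$.

**Part 3.** Take $\nu=\zeta\delta g/\mu$, which is $O(\delta)$. Suppose that $\|\Gamma_\nu\|_F<c_1\nu2^{-n}$, where $c_1\le1$. Then $\sum_j\eta_j=O(\nu)$, and $\|\Delta\|_F=O(\nu)$ by (21).

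The sum of the moduli along any one diagonal of a matrix is at most its nuclear norm, and the positions in (12) lie on three diagonals. Thus (15) and (20) with $q=1$ give $\sum_je_j=O(\nu)$. Every product of factors $1+\xi_j$ or $1+\bar\xi_j$ with distinct indices is therefore $1+O(\nu)$. Unrolling (19) gives

$$\omega_0=2^n\varpi\,(1+O(\nu))+O(c_1\nu).$$

Since $|\omega_0|\le2\nu$, we have $2^n\varpi=O(\nu)$. As $\varpi$ is real, $|\operatorname{Im}\omega_0|\le K(\nu+c_1)\nu$. On the other hand, $\omega_0=-\mathrm i\nu\bar z_0$, so $|\operatorname{Im}\omega_0|=\nu\operatorname{Re}z_0\ge\nu/2$. This is a contradiction when $c_0$ and $c_1$ are small. Hence $\|\Gamma_\nu\|_F\ge c_1\nu2^{-n}$, and (16) gives part 3. □

### 4.4 The number of iterations on the constructed data

We first show that the iterates never leave the valley. In the next lemma all iterates belong to the completion problem, and we omit the primes.

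**Lemma 10** *If $\delta$ is below a sufficiently small constant, then for all $n\ge1$, $\beta\ge10$ and $k\ge1$, with $\Delta_k:=Q_k^*Q_k-\kappa^2I$,*

$$\beta\|\Delta_k\|_F\le K\delta g,\qquad d_k\le K\delta g,\qquad\sum_{j\le k}d_j^2\le K\delta\beta^{-2}.$$

*Moreover, the hypotheses of Lemma 7 hold.*

*Proof* Put $\Theta_k:=\Psi_k-p(E_k)-\Phi(M)$ and $d_0:=0$. We prove by induction that

$$0\le\Theta_k\le K_1(\delta g)^2,\qquad\max\{d_k,\beta\|\Delta_k\|_F\}\le K_2\delta g.\tag{22}$$

The constants are chosen in the order $K_1$, $K_2$, and then the bound on $\delta$. All the quantities in (22) vanish for $k=0$.

Assume (22) for $k-1$. By (7),

$$E_k-E_{k-1}=\Pi(B_{k-1}-A_{k-1}+hY_{k-1})-h\delta gL.$$

By P2 and part 2 of Lemma 9, its norm is at most $K(1+K_2)\delta g$. By (14), $\beta\|\Delta_k\|_F$ satisfies a bound of the same form, and is thus at most $c_0$ for small $\delta$. Lemma 9 therefore applies to $Q_k$, and with P3 it gives

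$$c\beta^2\|\Delta_k\|_F^2\le\Theta_k\le K\|\Pi\nabla\Phi(B_k)\|_F^2+bd_k^2.\tag{23}$$

Since $\|L\|_F=2$, property P1 gives

$$\Theta_k\le\Theta_{k-1}-ad_k^2+2\delta gd_k.\tag{24}$$

If $d_k\ge2\delta g/a$, then $\Theta_k\le\Theta_{k-1}$. Otherwise P2 gives $\|\Pi\nabla\Phi(B_k)\|_F\le bd_k+2\delta g\le K\delta g$, and (23) gives $\Theta_k\le K_1(\delta g)^2$ for a constant $K_1$ that does not involve $K_2$. This proves the first part of (22). The second part follows from (23) and (24), with $K_2$ determined by $K_1$.

By Lemma 8,

$$\|E_k\|_{\max}\le28\zeta\le\frac{14\beta}{300}<\frac{\beta}{4\cdot80^{1/3}}=\frac14(2g)^{-1/3}.$$

Hence $a\sum_{j\le k}d_j^2\le\Psi_0-\Psi_k\le|p(E_k)|\le K\delta g\beta=O(\delta\beta^{-2})$. Finally, P2 and part 1 of Lemma 9 give $\|Y_k\|_2\le g/5+K\delta g\le g/3$ for small $\delta$. □

To turn $z_0$ through a fixed angle, the iterates must turn $z_n$ through an angle about $2^n$ times as large. This gives our main example.

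**Theorem 2** *There are constants $c_*\in(0,1]$ and $K_*\ge1$ with the following property. For every integer $n\ge1$ and every $\beta\ge10$, there are a weight $\gamma\asymp\beta^{-3}$, independent of $n$, and a square matrix $X$ of order at most $K_*n$ for which the LRSC iterates (2) satisfy*

$$r_k>c_*\beta^{-3}2^{-n}\qquad\text{for all }1\le k\le4^n\beta^4 .$$

*The matrix $X$ has at most $K_*$ nonzero entries in each row and column, and $\|X\|_2\le K_*\beta$.*

*Proof* Consider the completion problem of Sect. 4.3, and let $z_{j,k}$ be the value of $z_j$ in $Q_k$. By Lemmas 8 and 10 and by (14),

$$|z_{j,k}|=1+O(\delta),\qquad|z_{j,k}-z_{j,k-1}|\le Kd_k/\beta=O(\delta).$$

We can therefore choose real arguments $\vartheta_{j,k}$ of $z_{j,k}$ with $\vartheta_{j,0}=0$ and $|\vartheta_{j,k}-\vartheta_{j,k-1}|\le Kd_k/\beta$.

By (13), the number $\vartheta_{j+1,k}+2\vartheta_{j,k}$ is within $O(\delta)$ of $2\pi\mathbb Z$. It starts at zero and changes by $O(\delta)$ in each iteration. For small $\delta$ it is thus $O(\delta)$ for all $k$, so that $|\vartheta_{j,k}|\le\frac12|\vartheta_{j+1,k}|+K\delta$. Iterating over $j$, and using the Cauchy–Schwarz inequality with Lemma 10, we obtain

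$$|\vartheta_{0,k}|\le2^{-n}|\vartheta_{n,k}|+K\delta\le\frac K{2^n\beta}\sum_{j\le k}d_j+K\delta\le K\sqrt{\frac{k\delta}{4^n\beta^4}}+K\delta.$$

We now fix $\delta=2^{-t}$ as a sufficiently small constant. Then $\operatorname{Re}z_{0,k}\ge1/2$ for all $k\le4^n\beta^4$. For these $k$, property P2 and part 3 of Lemma 9 give $3r_k'\ge2c_1\delta g2^{-n}$. By Lemma 7, the same bound holds for the LRSC instance (10).

The matrix $M$ has order at most $20(3n+2)$, norm $\beta$, and a bounded number of nonzero entries in each row and column. Also, $m=32\delta^{-2}$ is a constant, $w_i=O(\beta)$, and $\gamma=40\beta^{-3}/m$. The remaining claims follow. □

The construction depends on the algorithm only through the requirement that $\delta$ be small. For given $\alpha$ and $\rho$, one instance therefore serves both methods. The bound also holds on a neighborhood of $X$, because each of the finitely many residuals involved is lower semicontinuous in the data. Taking $\beta=10$ gives matrices of bounded norm and order $O(\log(1/\varepsilon))$ that require $c\varepsilon^{-2}$ iterations with a fixed $\gamma$.

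We can now state the bounds on the worst case.

**Theorem 3** *Fix either the proximal gradient method with $\alpha\in(0,2/3)$ or ADMM with $\rho>6$, started at $A_0=X$ and $Y_0=\nabla\Phi(X)$. For all $D,N\ge1$ and $0<\varepsilon\le1/2$,*

$$c\min\big\{2^{cR}\varepsilon^{-4/3},\ \varepsilon^{-2}\big\}\ \le\ T(D,N,\varepsilon)\ \le\ \min\big\{2^{(2DN)^K}\varepsilon^{-4/3},\ KR\varepsilon^{-2}\big\}.$$

*If $R\ge K\log(1/\varepsilon)$, then also $T(D,N,\varepsilon)\ge cR\varepsilon^{-2}/\log(R/\varepsilon)$.*

*Proof* The upper bounds follow from Theorem 1 and (4). For the first lower bound, let

$$n:=\min\Big\{\lfloor R/K_*\rfloor,\ \big\lfloor\log_2\big(c_*/(1000\varepsilon)\big)\big\rfloor\Big\}.$$

If $n<1$, then $R$ or $1/\varepsilon$ is bounded by a constant, and Lemma 5 suffices. Otherwise, apply Theorem 2 with $\beta=(c_*/(2^n\varepsilon))^{1/3}\ge10$ and pad $X$ with zeros. This gives

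$$T(D,N,\varepsilon)\ge4^n\beta^4=2^{2n/3}(c_*/\varepsilon)^{4/3},$$

and the choice of $n$ yields the claim.

For the last statement, put

$$J:=\Big\lfloor\frac R{K_*\log_2(R/\varepsilon)}\Big\rfloor,\qquad n:=\Big\lfloor\log_2\frac{c_*\sqrt J}{1000\varepsilon}\Big\rfloor.$$

The assumption on $R$ ensures that $J\ge1$, and clearly $n\le\log_2(R/\varepsilon)$. If $n\ge1$, take a block diagonal matrix with $J$ copies of the instance in Theorem 2 for $\beta=10$. Its order is at most $R$, and its residual is $\sqrt J$ times that of one copy. The residual therefore exceeds $\varepsilon$ for all $k\le4^n$, and $T\ge4^n$. This inequality is trivial if $n<1$. In both cases $T\ge4^n\ge cJ\varepsilon^{-2}$. □

## 5 Conclusions

We determined the worst-case dependence on the tolerance for the two LRSC algorithms of [13], started at the data matrix and run with fixed parameters. For data of fixed size the exponent is $4/3$, and it comes from the decay $\phi'(\sigma)=\sigma^{-3}$. Its coefficient is at least exponential in $R$, and the general exponent 2 returns once $R$ is logarithmic in $1/\varepsilon$. Consequently, no bound of the form $\operatorname{poly}(D,N)\,\varepsilon^{-q}$ with $q<2$ holds for these methods, even for sparse data of bounded norm and fixed model parameters.

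The constants in our examples are not optimized, and the examples are not meant to describe typical clustering data. We leave open the exact growth of the coefficient of $\varepsilon^{-4/3}$, which lies between $c\,2^{cR}$ and $2^{(2DN)^K}$, and the behavior of accelerated and second-order methods on this model.
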